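# Switched control of a quantized integrator with the fewest nonzero errors: minimax and limit cycle analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time integrator with rounded input and output, an unknown constant disturbance, and no noise. We ask how many of the first $T$ quantized errors must be nonzero when the initial state is also unknown. With ties rounded upward, we determine the minimax number over all deterministic causal controllers exactly, for every $T$. It is given by a linear recurrence and equals $4\ln T/\ln(2+\sqrt3)+O(1)$. A switched controller that does not know $T$ is within one of this value at every horizon, and no controller attains it at all horizons. For a uniformly distributed initial state and disturbance, the optimal mean is $(42/\pi^2)\ln(4/3)\ln T+O(1)$. Under a rational disturbance $P/Q$, the switched controller keeps the quantized error at zero from time $3Q$ on. In contrast, every controller whose quantized error always ends up with a single sign has a worst-case count that is linear in $T$.

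## I. Introduction

This paper concerns the rejection of a constant disturbance by an integrator whose input and measured output are rounded to integers. The model arises in computing systems. In clock synchronization, for instance, the disturbance is the clock skew, and a nonzero quantized error means that a node is at least one tick off [2].

Papadopoulos, Terraneo, Leva and Prandini [1] set the goal of keeping the quantized error at zero. They observe that a PI controller can make it oscillate over $\{-1,0,1\}$, and they design a switched PI controller with an invariant set in which it takes only the values $0$ and $1$, or $0$ and $-1$. Their analysis thus addresses the amplitude of the error. We ask instead *how often* the error has to be nonzero. We call each such time a *miss*.

In the invariant set of [1], misses occur with a frequency equal to the distance from the disturbance to the nearest integer. We show that the unavoidable number is logarithmic, and we compute it. The shortest horizons within which $1,2,3,\dots$ misses can be forced on every controller are

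$$1,\ 2,\ 3,\ 4,\ 6,\ 8,\ 11,\ 16,\ 22,\ 30,\ 41,\ 57,\ 82,\ 112,\ 153,\ 210,\ \dots$$

The minimax count is $20$ over a thousand steps and $41$ over a million. We also find the optimal mean count up to a bounded term, and we prove that the unit excursion sought in [1] is incompatible with a sublinear worst-case count.

Work on quantized control has mostly addressed stabilization. Delchamps [3] showed that a record of quantized measurements can locate the state more finely than one measurement can, an idea that also underlies our controller. Adjustable quantizers are used in [4], and fixed input and output quantizers in [5]. Ho [6] recently found an exact minimax value for scalar adaptive control, with unquantized measurements and a different cost.

Our problem reduces to forecasting the sequence $\lfloor x+kd\rfloor$ for unknown $x$ and $d$, so the closest bounds come from online learning. There are $\Theta(T^3)$ digital segments of length $T$ with slope in $[0,1]$ [8]. The halving algorithm [7] therefore gives at most $3\log_2T+O(1)\approx4.33\ln T$ misses, which is the best earlier bound we know of. The exact constant turns out to be about $3.04$. Maass and Turán [9] obtain the order $\log n$ for learning halfplanes on an $n\times n$ grid, but there the adversary may present points in any order. Kosoy's general-purpose predictor [10] makes $O(\log^2T)$ mistakes on characteristic Sturmian words.

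The geometry we start from is classical. The parameter regions of digital segments are described in [11], [12], and incremental update rules are given in [13], [14]. Proposition II.1 is a version of those rules, proved here in the coordinates we need. Our contribution is the solution of the prediction problem on this structure, and its consequences for control.

Section II introduces the problem and the controller. Sections III and IV treat the worst case and the average case. Section V studies limit cycles and unit excursion, Section VI gives examples, and Section VII concludes.

## II. Control problem and switched scheme

### A. Notation

Let $\rho(z)=\lfloor z+\frac12\rfloor$. The system is

$$e(k+1)=e(k)+\rho(u(k))+d, \tag{1}$$

where $e(0)\in\mathbb R$ and $d\in\mathbb R$ are unknown. A *controller* is any deterministic rule that computes $u(k)$ from $\rho(e(0)),\dots,\rho(e(k))$.

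**Definition 1 (Miss count).** $N(T)$ is the number of times $k\in\{1,\dots,T\}$ with $\rho(e(k))\ne0$. The minimax count is

$$M(T)=\min_{\text{controllers}}\ \max_{e(0),\,d}\ N(T).$$

Put $x=e(0)+\frac12$. The pair $(x,d)$ is *generic* if $x+kd\notin\mathbb Z$ for all integers $k\ge0$.

In [1], ties are rounded away from zero. With that convention, $e(0)=\frac12$ and $d=0$ cause a miss at every step under every controller. On generic pairs no tie occurs, so our results hold for that convention once nongeneric pairs are excluded.

### B. Control as forecasting

Define

$$y(k)=\lfloor x+kd\rfloor,\qquad \hat y(k)=-\sum_{i<k}\rho(u(i)).$$

Summing (1) gives

$$\rho(e(k))=y(k)-\hat y(k). \tag{2}$$

At time $k$ the controller therefore knows exactly the *record* $y(0),\dots,y(k)$. It can give $\hat y(k+1)$ any integer value by applying $u(k)=\hat y(k)-\hat y(k+1)$. Hence a controller is a forecaster of $y$, and a miss is a wrong forecast.

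A small increase of $x$ leaves a finite record unchanged. Every finite record is thus also produced by a generic pair with the same $d$.

### C. The information in the quantized output

Let $\ell(k,n)=x+kd-n$. For a generic pair, the record up to time $k$ is equivalent to the signs of $\ell$ at the lattice points with abscissa in $[0,k]$. At suitable times, three of these signs determine all the others.

**Definition 2 (Stage).** A stage $(O,U,W,s)$ consists of $O=(r,o)$, $U=(a,a')$, $W=(b,b')$ in $\mathbb Z^2$ and $s=\pm1$, with

$$a,b\ge1,\qquad 0\le r<b,\qquad s(a'b-ab')=1.$$

Its *type* is $(r,a,b)$. Write $V=U+W=(q,p)$, so that $q=a+b$, and $f=s\ell$. The *cell* of the stage is the set of generic pairs with

$$f(O)>0,\qquad f(O+U)<0,\qquad f(O+V)>0. \tag{3}$$

The stage is *entered* at time $r+q$ if its cell is exactly the set of generic pairs consistent with the record up to that time.

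The first stage follows a *start-up* phase. Let $p_0=y(1)-y(0)$, and let $\tau\ge2$ be the first time with $y(\tau)-y(\tau-1)\ne p_0$. This time exists unless $d$ is an integer. All increments lie in $\{\lfloor d\rfloor,\lfloor d\rfloor+1\}$, so the new increment is $p_0+s$ with $s=\pm1$. Set

$$O=\Big(0,\ y(0)+\tfrac{1-s}2\Big),\qquad W=(1,p_0),\qquad U=(\tau-1)W+(0,s).$$

This stage has type $(0,\tau-1,1)$ and is entered at time $\tau$. To see this, subtract $y(0)+kp_0$ and reflect if necessary, so that $y(0)=p_0=0$ and $s=1$. Both the record and (3) then say that $x>0$ and $x+(\tau-1)d<1<x+\tau d$.

For any stage and $i\ge0$, define

$$Z_{2i}=O+U+(i+1)V,\qquad Z_{2i+1}=O+(i+2)V,$$

$$a_{2i}=a+iq,\qquad a_{2i+1}=b+iq,\qquad \varepsilon_j=j\bmod 2.$$

The abscissa of $Z_j$ is $t_j=r+\varepsilon_ja+a_j+q$, and we call it the time of *test* $j$. These times increase strictly, starting with

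$$t_0=r+2a+b,\qquad t_1=r+2a+2b,\qquad t_2=r+3a+2b.$$

The *nominal continuation* of the record is

$$\bar y(k)=\begin{cases}o+\lfloor p(k-r)/q\rfloor,&s=1,\\ o+\lceil p(k-r)/q\rceil-1,&s=-1.\end{cases}$$

Test $j$ *passes* if $y(t_j)=\bar y(t_j)$, and *fails* otherwise.

**Proposition II.1.** *Suppose that a stage has been entered.*

1. *Its cell has area $1/(2abq)$. On the cell, $d$ lies strictly between $a'/a$ and $b'/b$. In particular, $d$ is not a fraction with denominator less than $q$.*
2. *From time $r+q+1$ until the first failed test, $y(k)=\bar y(k)$. If that test is $j$, then $y(t_j)=\bar y(t_j)+(-1)^js$.*
3. *In that case, the stage $(O,U+iV,V,s)$ if $j=2i$, or $(O+U,W+iV,V,-s)$ if $j=2i+1$, is entered at time $t_j$. The type changes by*
$$(r,a,b)\longmapsto(r+\varepsilon_ja,\ a_j,\ q). \tag{4}$$
4. *At every test, both outcomes are consistent with the preceding record.*

*Proof.* Put $\xi=f(O)$, $\eta=-f(O+U)$ and $\zeta=f(O+V)$. The determinant condition gives $b\xi+q\eta+a\zeta=1$. In the coordinates $(\xi,\zeta)$, condition (3) therefore defines a triangle of area $1/(2ab)$. The map $(x,d)\mapsto(\xi,\zeta)$ multiplies areas by $q$, which gives the stated area.

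By (3), $f$ decreases along $U$ and increases along $W$, which gives the bounds on $d$. A fraction with denominator $Q$ strictly between these bounds satisfies $1/(ab)\ge1/(aQ)+1/(bQ)$, so $Q\ge q$.

For part 2, write a lattice point with $k>r+q$ as $(k,n)=O+\mu U+\nu W$, where $\mu,\nu\in\mathbb Z$. Then

$$\nu-\mu=s\big(p(k-r)-q(n-o)\big).$$

The nominal continuation thus corresponds to the sign pattern "$f>0$ if and only if $\nu\ge\mu$".

- If $\nu>\mu$, then $f(k,n)\ge f(O+\max(\mu,0)V)$. Here we use that $\mu<0$ forces $\nu>0$.
- If $\mu>\nu+1$, then $f(k,n)\le f(O+U+\max(\nu,0)V)$. Here we use that $\nu<0$ forces $\mu\ge1$.

Each comparison point either appears in (3) or is some $Z_j$ with $t_j<k$. So these signs are nominal as long as the earlier tests have passed. The remaining points, those with $\mu-\nu\in\{0,1\}$, are the $Z_j$. Reversing the sign at $Z_j$ changes $y(t_j)$ by $(-1)^js$.

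For part 3, let $j$ be even. The conditions defining the new cell are $f(O)>0$ and $f(Z_j-V)<0<f(Z_j)$. They hold if $j$ is the first failed test. Conversely, they force $f$ to increase along $V$. Then $f>0$ at $O+lV$ for all $l\ge0$, and $f<0$ at $Z_j-lV$ for all $l\ge1$. Hence (3) holds and $j$ is the first failed test.

For odd $j$ the conditions are $f(O+U)<0$ and $f(Z_j-V)>0>f(Z_j)$. The same argument applies, with $f$ decreasing along $V$.

Part 4 follows because the new cells for $j$ and $j+1$ both have positive area. ∎

### D. The proposed switched controller

The controller forecasts $\hat y(1)=y(0)$. It then repeats the increment $p_0$ until start-up ends, so start-up costs at most two misses.

Within a stage it forecasts $\bar y(k)$, except that it forecasts a failure at test 1 and possibly at test 0. The choice at test 0 defines two modes. The table gives the number of misses in a stage that ends at test $j$.

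| Mode | Forecast at test 0 | $j=0$ | $j=1$ | $j\ge2$ |
|---|---|---|---|---|
| F | fail | 0 | 1 | 3 |
| P | pass | 1 | 0 | 2 |

**Definition 3 (Controllers).** The controller $\mathcal C$ uses mode F if $a\le b$ and mode P if $a>b$.

For $m\ge3$, the controller $\mathcal C_m$ also keeps a counter. The counter is set to $m-2$ at the end of start-up and decreases by one at each later miss. The controller $\mathcal C_m$ acts as $\mathcal C$, except that it uses mode P in every stage entered with counter $3$.

Both controllers store a fixed number of integers and perform a bounded number of arithmetic operations per step. By Proposition II.1, both keep $|\rho(e(k))|\le1$ for all $k\ge2$.

## III. Minimax analysis

In this section we compute $M(T)$. Define

$$(\theta_0,\dots,\theta_7)=(3,4,6,8,11,15,22,30),\qquad\theta_{n+8}=4\theta_{n+4}-\theta_n.$$

Let $T_1=1$ and $T_2=2$. For $m\ge3$, let

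$$T_m=\begin{cases}\theta_{m-3}+1,&m\in\{8,12,16,\dots\},\\ \theta_{m-3},&\text{otherwise.}\end{cases}$$

**Theorem III.1.** *For every $T\ge1$,*

$$M(T)=\max\{m:T_m\le T\}=\frac{4\ln T}{\ln(2+\sqrt3)}+O(1).$$

*For $T\ge2$ the minimum is attained by $\mathcal C_{M(T)+1}$. The controller $\mathcal C$ satisfies $N(T)\le M(T)+1$ for all $T$, $e(0)$ and $d$. No controller is minimax for both $T=5$ and $T=15$.*

The proof consists of a strategy that forces misses and a potential function that bounds them. Both rely on one family of linear forms.

### A. A family of linear forms

Define $G_n(a,b)=g_na+h_nb$ by

$$G_0=a+b,\quad G_1=2a+b,\quad G_2=2a+2b,\quad G_3=4a+2b,$$

$$G_{n+4}(a,b)=G_n(2a+b,\ 3a+2b)\qquad(n\ge0). \tag{5}$$

We also set $G_{-1}(a,b)=b$. The substitution in (5) has trace $4$ and determinant $1$, so $G_{n+8}=4G_{n+4}-G_n$ for $n\ge0$. Comparing initial values gives $\theta_n=G_n(1,2)$. Put $\sigma_n=G_n(1,1)$.

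| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $g_n$ | 1 | 2 | 2 | 4 | 5 | 7 | 10 | 14 | 19 | 26 | 38 |
| $h_n$ | 1 | 1 | 2 | 2 | 3 | 4 | 6 | 8 | 11 | 15 | 22 |
| $\sigma_n$ | 2 | 3 | 4 | 6 | 8 | 11 | 16 | 22 | 30 | 41 | 60 |
| $\theta_n$ | 3 | 4 | 6 | 8 | 11 | 15 | 22 | 30 | 41 | 56 | 82 |

Let $K$ be the convex cone generated by $(1,1)$ and $(1,2)$.

**Lemma III.2.** *For $n\ge0$ we have $h_n\le g_n\le2h_n$, and on $K$,*

$$\tfrac43G_n\le G_{n+1}\le\tfrac32G_n,\qquad G_{n+2}\le2G_n. \tag{6}$$

*The first inequality in (6) also holds for $n=-1$. Moreover, for $n\ge0$,*

$$\theta_n\le\sigma_{n+1},\qquad 1+G_n(3,4)\le\theta_{n+3}, \tag{7}$$

*and for $n\ge1$,*

$$T_{n+2}=\min\{\sigma_n,\ 1+\theta_{n-1}\}. \tag{8}$$

*Proof.* The bounds on $g_n/h_n$ follow from the table and from $(g_{n+4},h_{n+4})=(2g_n+3h_n,\ g_n+2h_n)$.

For $n\le3$, check (6) at the two generators of $K$. The substitution in (5) maps $K$ into itself, which extends (6) to all $n$.

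For $n=0,\dots,7$, we have

$$\sigma_{n+1}-\theta_n=0,0,0,0,0,1,0,0,\qquad \theta_{n+3}-G_n(3,4)=1,1,1,2,3,4,2,8.$$

Both sequences satisfy $\delta_{n+8}=4\delta_{n+4}-\delta_n$, and this recurrence preserves the property $0\le\delta_n\le\delta_{n+4}$. This proves (7). It also shows that $\sigma_{n+1}>\theta_n$ exactly for $n=5,9,13,\dots$, which gives (8). ∎

### B. Misses that no controller can avoid

By Proposition II.1, an adversary may choose the outcome of each test after seeing the forecast. Any finite sequence of such choices is realized by one fixed generic pair $(x,d)$.

**Proposition III.3.** *For every controller and every $m\ge1$, some generic pair gives $N(T_m)\ge m$.*

*Proof.* Call a function $F(a,b)$ *$n$-forcing* if, from any stage of type $(r,a,b)$, the adversary can cause $n$ further misses by time $r+F(a,b)$. We combine two strategies.

The first strategy contradicts the forecast at every test of the stage. By (4), repeated use of it shows that the functions

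$$E_0=a+b,\qquad E_n(a,b)=\max_{0\le j<n}\{\varepsilon_ja+E_{n-j-1}(a_j,q)\}$$

are $n$-forcing. The term $j=n-1$ equals $t_{n-1}-r$, so it also covers the case in which the first $n$ tests all pass. Explicitly,

$$E_1=2a+b,\qquad E_2=\max\{3a+b,\ 2a+2b\},$$

$$E_3=\max\{4a+2b,\ 2a+3b\},\qquad E_4=\max\{6a+2b,\ 5a+3b,\ 3a+4b\}.$$

The second strategy contradicts the forecast at test 0. If that test passes, it makes test 1 fail, whatever the forecast. It yields at least one miss in the stage.

Put $A_n=B_n=E_n$ for $n\le4$. For $n\ge5$, put

$$A_n(a,b)=\max\{B_{n-1}(a,q),\ a+B_{n-1}(b,q)\},$$

$$B_n(a,b)=\max\Big\{B_{n-1}(a,q),\ a+B_{n-2}(b,q),\ \max_{2\le j<n}\big[\varepsilon_ja+A_{n-j-1}(a_j,q)\big]\Big\}.$$

By induction, $A_n$ is $n$-forcing through the second strategy, and $B_n$ through the first. As functions of real $a,b\ge0$, both are maxima of linear forms with nonnegative coefficients. They are therefore monotone, positively homogeneous and subadditive. We claim that

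$$B_n(1,1)\le\sigma_n,\qquad B_n(1,2)\le\theta_n,\qquad B_n(1,3)\le\theta_{n+1}, \tag{9}$$

$$A_n(a,b)\le G_{n-1}(a,a+b)\quad\text{whenever }3a\ge4b. \tag{10}$$

Note that (9) implies $B_n\le G_n$ on $K$. For $n\le4$ both claims follow from the formulas for $E_n$. Let $n\ge5$, and assume them for smaller indices.

*Proof of (10).* It suffices to check the generators $(1,0)$ and $(4,3)$. At both, $(a,q)\in K$, which bounds the first term of $A_n$. At $(1,0)$ the second term is

$$1+B_{n-1}(0,1)\le1+\tfrac13\theta_n\le1+\tfrac12\theta_{n-1}\le\sigma_{n-1},$$

where the last step uses $g_{n-1}\ge2$. At $(4,3)$ it is

$$4+B_{n-1}(3,7)\le4+2\theta_{n-1}+\theta_n\le\tfrac72\theta_{n-1}+\tfrac12g_{n-1}=G_{n-1}(4,7).$$

The second inequality here is an equality for $n=5,6$. For $n\ge7$ it follows from (6) and $g_{n-1}\ge8$.

*Proof of (9).* Let $a=1$ and $b\in\{1,2,3\}$. We bound each term of $B_n$.

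For $j=0$, the three required bounds are

$$B_{n-1}(1,2)\le\theta_{n-1}\le\sigma_n,\qquad B_{n-1}(1,3)\le\theta_n,\qquad B_{n-1}(1,4)\le\tfrac43\theta_n\le\theta_{n+1}.$$

For $j=1$, the term is at most $1+G_{n-2}(b,b+1)$. If $b=3$, apply (7). If $b\le2$, then (5) and (6) bound it by

$$1+G_{n-4}(2b,2b+2)\le G_{n-4}(b+2,2b+3)=G_n(1,b).$$

For $j\ge2$, put $c_j=\max\{a_j,\frac43q\}$. By monotonicity and (10), the term is at most

$$\gamma_j=\varepsilon_j+G_{n-j-2}(c_j,\ c_j+q).$$

The argument $(c_j,c_j+q)$ lies in $K$, and $c_{j+2}\le c_j+q\le\frac74c_j$. Since $\frac74<(\frac43)^2$, inequality (6) gives $\gamma_{j+2}\le\gamma_j$. It remains to bound $\gamma_2$ and $\gamma_3$.

For $b=1,2,3$, the number $\gamma_2$ is the value of $G_{n-4}$ at

$$(3,5),\qquad(4,7),\qquad\big(\tfrac{16}3,\tfrac{28}3\big).$$

These values are $\sigma_n$, $\theta_n$ and $\frac43\theta_n\le\theta_{n+1}$. By (6) and $h_{n-4}\ge1$, the number $\gamma_3=1+G_{n-5}(2b+1,3b+2)$ is at most the value of $G_{n-4}$ at

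$$\big(\tfrac94,\tfrac{19}4\big),\qquad\big(\tfrac{15}4,7\big),\qquad\big(\tfrac{21}4,\tfrac{37}4\big).$$

Hence $\gamma_3\le\gamma_2$, and (9) follows.

Finally, the adversary causes a miss at time 1 by its choice of $p_0$. It causes another at time 2 by taking $\tau=2$ and choosing $s$. This gives the type $(0,1,1)$. From there it can force $n\ge1$ more misses by time $B_n(1,1)\le\sigma_n$. Starting with the second strategy, it can also force them by time $1+B_{n-1}(1,2)\le1+\theta_{n-1}$. The result follows from (8). ∎

### C. Performance of the switched controller

**Proposition III.4.** *Let $m\ge3$ and $T<T_m$. For all $e(0)$ and $d$, the controller $\mathcal C_m$ gives $N(T)\le m-1$, and $\mathcal C$ gives $N(T)\le m$.*

*Proof.* For the analysis, attach the counter of Definition 3 to $\mathcal C$ as well. Since $a$ and $b$ are coprime, $a=b$ occurs only for the type $(0,1,1)$. For $n\ge1$ define

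$$L_n(a,b)=\begin{cases}G_n\big(\min\{a,\frac35b\},\ b\big),&a<b,\\ T_{n+2},&a=b=1,\\ G_{n-1}(\tilde a,\ \tilde a+b)\ \text{ with }\tilde a=\min\{a,\frac32b\},&a>b.\end{cases}$$

A stage entered with counter $n\ge1$ has *potential* $r+L_n(a,b)$.

The first stage has $n=m-2$ and potential at least $T_m$. For $\tau=2$ this is the definition. For $\tau\ge3$, (6) and (8) give

$$G_{n-1}\big(\tfrac32,\tfrac52\big)\ge G_n\big(1,\tfrac53\big)\ge\sigma_n\ge T_m.$$

We next show that the potential does not decrease while the counter stays positive. Suppose that the stage ends at test $j$ after $c<n$ misses. By (4), we must prove

$$\varepsilon_ja+L_{n-c}(a_j,q)\ge L_n(a,b). \tag{11}$$

We have $a_j<q$ for $j\le1$ and $a_j>q$ for $j\ge2$. For fixed $b$, $j$ and $c$, the left side is therefore nondecreasing in the real variable $a$. So we may assume $a\le\frac35b$ when $a<b$, and $a\le\frac32b$ when $a>b$.

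*Case 1: $a\le\frac35b$, mode F.* For $j=0$, the left side is $G_n(a,q)\ge G_n(a,b)$.

For $j=1$, we have $b\ge\frac35q$, so the left side is at least

$$G_{n-1}\big(\tfrac35q,q\big)\ge G_n\big(\tfrac25q,\tfrac23q\big)\ge G_n(a,b).$$

The last step uses $g_n\ge h_n$, $a\le\frac25q$ and $a+b\le\frac25q+\frac23q$.

For $j\ge2$, we have $n\ge4$ and $a_j\ge a+q$. The left side is at least $G_{n-4}(a+q,a+2q)=G_n(a,b)$.

*Case 2: $a\le\frac35b$, mode P.* Here $n=3$, and the right side is $4a+2b$. For $j=0$, $j=1$ and $j\ge2$, the left side is respectively at least

$$G_2(a,q)=4a+2b,\qquad G_3\big(\tfrac35q,q\big)=\tfrac{22}5q,\qquad G_0(a+q,a+2q)=5a+3b.$$

*Case 3: $b<a\le\frac32b$, mode P.* The right side is $G_{n-1}(a,q)$, with $(a,q)\in K$. For $j=0$ there is equality, because $a\le\frac35q$.

For $j=1$, the inequality $g_n(3a-4b)\le\frac12g_nb\le h_nq$ gives

$$L_n(b,q)=G_n(b,q)\ge\tfrac34G_n(a,q)\ge G_{n-1}(a,q).$$

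For $j\ge2$, we have $n\ge3$ and $a_j\ge b+q\ge2a$. The left side is at least

$$G_{n-3}(b+q,b+2q)\ge2G_{n-3}(a,q)\ge G_{n-1}(a,q).$$

*Case 4: $a=b=1$.* In mode F, the left side is at least $\theta_n$, $1+\theta_{n-1}$ and $G_{n-4}(3,5)=\sigma_n$ in the three cases. Each is at least $T_{n+2}$ by (8). In mode P we have $n=3$, and the corresponding bounds are $6$, $9$ and $8$, while $T_5=6$.

This proves (11). If the counter never reaches zero, there are at most $m-1$ misses in all. Otherwise, consider the stage in which it reaches zero. That stage is entered with a counter $n\in\{1,2,3\}$, and $r+L_n(a,b)\ge T_m$.

- If $n=1$, then $L_1\le2a+b$, and the miss occurs no earlier than $t_0\ge T_m$.
- If $n=2$ and $a\le b$, then $L_2\le2q$, and the second miss occurs no earlier than $t_1\ge T_m$.
- If $n=2$ and $a>b$, then $L_2\le3a+b$. In mode P the second miss occurs no earlier than $t_2\ge T_m$.
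- If $n=3$, the mode must be F. So the controller is $\mathcal C$, $a\le b$, and the stage ends at a test $j\ge2$. The *next* miss cannot precede the first test of the next stage, whose time is at least $r+5a+3b\ge r+L_3\ge T_m$.

Including the two start-up misses, there are at most $m-1$ misses before time $T_m$ in the first three cases, and at most $m$ in the last. ∎

*Proof of Theorem III.1.* Propositions III.3 and III.4, together with $N(1)\le1$, give the formula for $M(T)$ and the claims about $\mathcal C_m$ and $\mathcal C$. The recurrence gives $T_m=\Theta\big((2+\sqrt3)^{m/4}\big)$, and hence the asymptotic expression.

For the last claim, note that $M(5)=4$ and $M(15)=7$. Given any controller, force two misses and the type $(0,1,1)$. Test 0 is then at time 3.

If the controller does not forecast a pass, let the test pass. Time 4 is then a test, and so is time 5 after either outcome. Five misses can thus be forced by time 5.

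If it forecasts a pass, let the test fail. This gives a third miss and the type $(0,1,2)$. By (9), five more misses can be forced by time $\theta_5=15$, for a total of eight. ∎

**Remark 1.** Suppose that the disturbance changes value at most $J$ times, and define $y$ by (2). Restart $\mathcal C$ whenever $y$ takes a value that the start-up rule or Proposition II.1 excludes. Each restart requires a change of the disturbance since the previous start. Before each restart, the current record is consistent with some constant disturbance. Hence $N(T)\le(J+1)(M(T)+2)$.

## IV. Average-case analysis

Logarithmic growth persists for random parameters, with a smaller constant and different switching thresholds.

**Theorem IV.1.** *Let $(e(0),d)$ be uniformly distributed on $[-\frac12,\frac12]^2$. Then*

$$\min_{\text{controllers}}\mathbb E\,N(T)=\frac{42}{\pi^2}\ln\Big(\frac43\Big)\ln T+O(1).$$

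*The minimum is attained up to $O(1)$ by the controller that follows $\mathcal C$ during start-up and between tests, and forecasts a failure only at test 0 when $b>2a$ and at test 1 when $a>b$.*

The constant is approximately $1.224$.

*Proof.* We first find the probability of each type. Every triple $(r,a,b)$ with $a,b\ge1$ coprime and $0\le r<b$ is reached from the start-up types by exactly one chain of transitions (4).

Indeed, if $b=1$ the triple is a start-up type and has no predecessor. If $b\ge2$, put $c=a\bmod b$. The only candidates for a predecessor are $(r,c,b-c)$ and $(r-b+c,\ b-c,\ c)$. The first is admissible exactly when $r<b-c$, and the second exactly when $r\ge b-c$. In either case $j$ is determined, and the claim follows by induction on $a+b$.

With $y(0)=0$, there is thus one cell of each type for every choice of $p_0$ and of the start-up sign. Changing $p_0$ translates the cell by an integer in $d$. For $q\ge3$, the interval of values of $d$ in Proposition II.1 contains no half-integer. For each sign, exactly one translate therefore lies in $|d|<\frac12$, and the others lie outside it. So a type with $q\ge3$ occurs with probability $1/(abq)$, and the conditional law on its cell is uniform.

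Given such a stage, the probability that it ends at test $j$ is the ratio of areas

$$\pi_j=\frac{ab}{a_j(a_j+q)}.$$

The tail sums telescope:

$$\Pi_j:=\sum_{i\ge j}\pi_i=\frac{ab}q\Big(\frac1{a_j}+\frac1{a_{j+1}}\Big),\qquad \Pi_0=1.$$

Given the stage, any controller misses at test $j$ with probability at least $\min\{\pi_j,\Pi_{j+1}\}$. Forecasting the likelier outcome attains this bound. With $z=a/q$,

$$\pi_0=\frac{1-z}{1+z},\qquad\Pi_1=\frac{2z}{1+z},\qquad\pi_1=\frac z{2-z},\qquad\Pi_2=\Pi_1-\pi_1.$$

Thus $\pi_0>\Pi_1$ exactly when $z<\frac13$, and $\pi_1>\Pi_2$ exactly when $z>\frac12$. For $j\ge2$ we have $a_j\ge q$, so $\Pi_{j+1}\ge ab/(q(a_j+q))\ge\pi_j$. The stated controller is therefore optimal at each of these tests. Its mean number of misses in the stage is

$$\min\{\pi_0,\Pi_1\}+\min\{\pi_1,\Pi_2\}+\Pi_2=z\,\psi(z),$$

where

$$\psi(z)=\begin{cases}\dfrac4{1+z},&0\le z\le\frac13,\\[2mm] \dfrac1z,&\frac13\le z\le\frac12,\\[2mm] \dfrac1z+\dfrac2{1+z}-\dfrac2{2-z},&\frac12\le z\le1.\end{cases}$$

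The function $\psi$ is Lipschitz, and $\int_0^1\psi=7\ln\frac43$.

Start-up and the stage with $q=2$ contribute $O(1)$. There are $b$ values of $r$ for each $(a,b)$, so the stages with $3\le q\le T$ contribute in total

$$S(T)=\sum_{q=3}^T\frac1{q^2}\sum_{\substack{1\le a<q\\ \gcd(a,q)=1}}\psi(a/q).$$

This sum also counts misses after time $T$, and we show that they contribute $O(1)$. The terms with $T/4<q\le T$ sum to $O(1)$, because $\psi$ is bounded.

Now let $q\le T/4$, and let $j$ be the first test after time $T$. Since $t_i<a_i+2q$ for all $i$, both $a_j$ and $a_{j+1}$ exceed $T/2$. The conditional mean number of late misses is at most $\Pi_j\le4ab/(qT)$. Multiplying by $1/(abq)$ and summing over at most $q^2$ types for each $q\le T/4$ gives at most $1$.

Finally, Möbius inversion shows that the inner sum in $S(T)$ equals $\varphi(q)\int_0^1\psi+O(D(q))$. Here $\varphi$ is Euler's function and $D(q)$ is the number of divisors of $q$. The theorem follows from the standard estimates

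$$\sum_{q\le T}\frac{\varphi(q)}{q^2}=\frac6{\pi^2}\ln T+O(1),\qquad \sum_{q\ge1}\frac{D(q)}{q^2}<\infty.\qquad∎$$

## V. Limit cycle analysis

Let $\Delta_d=d-\rho(d)$. Within the invariant set of [1, Theorem III.1], the error obeys

$$e(k+1)=e(k)+\Delta_d-\rho(e(k)),\qquad\rho(e(k))\in\{0,\operatorname{sign}\Delta_d\}.$$

Since $e$ is bounded, summation gives $N(T)=|\Delta_d|T+O(1)$. In particular, the limit cycles found in [1] for noninteger rational $d$ contain misses. Those of $\mathcal C$ contain none.

**Theorem V.1.** *Let $d=P/Q$ in lowest terms, with $Q\ge1$. Under $\mathcal C$, for every $e(0)$, we have $\rho(e(k))=0$ and $e(k+Q)=e(k)$ for all $k\ge3Q$. The total number of misses is at most $M(3Q)+1$.*

*Under any controller, at most countably many pairs $(e(0),d)$ with irrational $d$ have finitely many misses.*

*Proof.* If $Q=1$, start-up never ends and only time 1 can be a miss.

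Let $Q\ge2$. The value of $q$ increases from stage to stage, and $q\le Q$ by Proposition II.1. So there is a last stage, in which all tests pass. In that stage $y=\bar y$, whence $d=p/q$ and $q=Q$. The last miss is at $t_1=r+2Q<3Q$, and Theorem III.1 bounds the total. After that time, $e(k)$ is the representative of $e(0)+kd$ modulo $1$ in $[-\frac12,\frac12)$, which has period $Q$.

For a fixed controller, the sequence $\rho(e(\cdot))$ determines $y$ by (2). The sequence $y$ determines $d$. If $d$ is irrational it also determines $x$, because the multiples of $d$ are dense modulo $1$. The last claim follows, since only countably many integer sequences are eventually zero. ∎

The misses of $\mathcal C$ may have either sign, so its quantized error may have excursion $2$. The next theorem shows that this cannot be avoided if the worst-case count is to be sublinear. Call a trajectory *eventually one-signed* if $\rho(e(k))\ge0$ for all large $k$, or $\rho(e(k))\le0$ for all large $k$. Every trajectory that settles to an excursion of at most $1$ has this property.

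**Theorem V.2.** *Suppose that a controller makes the trajectory eventually one-signed for every $(x,d)$ in a nonempty open set. Then this set contains an open disc in which every generic pair with $d=P/Q$ in lowest terms satisfies*

$$\liminf_{T\to\infty}\frac{N(T)}T\ge\frac1Q.$$

*The bound is sharp. There is one controller that, for all $(x,d)$, eventually keeps $\rho(e)\in\{0,1\}$, with $N(T)/T\to1/Q$ if $d=P/Q$ and $Q\ge2$, and $N(T)/T\to0$ if $d$ is an integer or irrational.*

*Proof.* The generic pairs form a dense $G_\delta$ subset of the open set, and hence a Baire space. Each $\rho(e(k))$ is locally constant on this space. The space is covered by the countably many closed sets on which $\rho(e(k))\ge0$ for all $k\ge k_0$, or $\rho(e(k))\le0$ for all $k\ge k_0$. One of these sets therefore contains all generic pairs of some open disc. We treat the case $\rho(e(k))\ge0$, the other being symmetric.

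Take a generic pair $(x,P/Q)$ in the disc. Let $\omega>0$ be the least fractional part of $x+kd$ over $k\ge0$. It is attained on one residue class of $k$ modulo $Q$.

For each large $k$ in this class, choose $\delta\in(\omega/k,\ \omega/(k-1))$ such that $(x,d-\delta)$ is generic and lies in the disc. The record $y'$ of this pair agrees with $y$ before time $k$, and $y'(k)<y(k)$. Both pairs receive the same forecast at time $k$, so

$$\hat y(k)\le y'(k)<y(k).$$

Every large $k$ in the class is thus a miss for $(x,d)$.

For sharpness, modify $\mathcal C$ to forecast the smaller of the two possible values at every test. Then $\rho(e)\in\{0,1\}$ in all stages. For integer $d$ there is at most one miss. For $Q\ge2$, in the last stage the misses are exactly the tests of one parity, which occur once every $Q$ steps.

For irrational $d$ there are infinitely many stages. Both $a'/a$ and $b'/b$ lie within $1/(ab)$ of $d$, and $ab\to\infty$. Since $d$ is irrational, $\min\{a,b\}\to\infty$. Each test occurs at least $\min\{a,b\}$ steps after the previous one, so the tests have density zero. ∎

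## VI. Numerical examples

We take $e(0)=0$ and some of the disturbances used in [1, Table I]. The miss times of $\mathcal C$ below are computed directly from Proposition II.1.

- For $d=1/Q$ with $Q\ge5$, they are $\tau$, $\tau+Q$ and $\tau+2Q-1$, where $\tau=\lceil Q/2\rceil$.
- For $d=0.4$, they are $2,3,4,6,11$.
- For $d=\sqrt2-1$, those below $1000$ are $2,3,4,6,13,23,30,35,76,134,175,204,443,781$.

The table gives the root mean square of $\rho(e)$ over $1000$ samples. The two PI columns are quoted from [1].

| $d$ | Standard PI | Switched PI | $\mathcal C$ |
|---|---|---|---|
| $0.01$ | 0.138 | 0.100 | 0.055 |
| $0.05$ | 0.314 | 0.223 | 0.055 |
| $0.2$ | 0.631 | 0.447 | 0.055 |
| $0.4$ | 0.893 | 0.632 | 0.071 |
| $\sqrt2-1$ | 0.909 | 0.643 | 0.118 |

By Theorem III.1, no initial state or constant disturbance causes more than $21$ misses under $\mathcal C$ on this horizon.

## VII. Conclusions and future work

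For the noise-free quantized integrator with a constant disturbance, we determined the minimax number of nonzero quantized errors at every horizon, and the optimal mean under a uniform prior up to a bounded term. A two-mode controller is within one miss of the minimax value and rejects every rational disturbance in finite time. A sublinear worst-case count requires allowing errors of both signs.

The analysis uses exact measurements of the quantized error and integer registers that grow with time. It remains to find the optimal counts under measurement jitter, under a slowly drifting disturbance, and for controllers with a fixed number of states.
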